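# Optimal Sequential Healthcare Rationing by Deferred Acceptance with Repeated Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Reserve systems divide scarce medical resources among $k$ categories, each with its own strict priority order. Deferred acceptance (DA) is a simple way to run them, but it may serve fewer patients than possible. The Sequential Category Updating (SCU) rule of Sun (2025) serves the maximum number by solving a matching problem at every step. We show that this look-ahead is not needed to decide who is served. Let all patients apply along one fixed list of categories, with repetitions, and let each category favor those who have applied to it more often. For a list that depends only on the precedence order, DA serves exactly the patients that SCU serves.

We then determine how long the lists must be, among all schemes whose lists and rankings are fixed before eligibility is reported. Let $S(k)$ be the length of a shortest word that contains every permutation of $k$ letters as a subsequence. Fix $k\ge2$ and the capacities. For every sufficiently large number $n$ of patients and every priority profile, the minimum length is exactly $S(k)\sim k^2$ for maximum cardinality. It is exactly $k+S(1)+\dots+S(k-1)\sim k^3/3$ for serving the same patients as SCU, and $\Theta(n^{k-2})$ for also reproducing their categories.

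## 1 Introduction

When vaccines or ventilators run short, a reserve system lets an authority balance several ethical principles. The units are split into categories, and each category ranks its eligible patients by its own criterion. A patient may qualify for several categories, so the category through which she is served affects who else can be served.

Pathak et al. (2024) run such systems with Deferred Acceptance (DA). Patients apply to categories, and each category keeps its best applicants. The procedure is transparent and has good incentive properties, but it can leave units idle that a different routing would use. This matters in practice: Doğan, Imamura and Yenmez (2026) document underused reserves in the DA-based school admissions system of Chile.

The remedy in the literature has been to look ahead. The Reverse Rejecting rule of Aziz and Brandl (2021) and the Sequential Category Updating (SCU) rule of Sun (2025) test, before each decision, whether a maximum matching is still attainable. SCU does so for any precedence order over categories. These tests depend on the whole eligibility graph. Our first question is: *Can DA select the same patients as SCU, with each category looking only at its own applicants?*

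It can, if a rejected patient may apply to the same category again. With two categories, the list $c_2c_1c_2$ suffices. This raises a second question: *How many applications per patient does DA need to achieve maximum cardinality, to serve the same patients as SCU, and to return the SCU matching itself?*

| Goal for DA | Shortest list | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| Maximum cardinality | $S(k)$ | 3 | 7 | 12 | 19 |
| Same agents as SCU | $k+\sum_{j<k}S(j)$ | 3 | 7 | 15 | 28 |
| Same matching as SCU | $\Theta(n^{k-2})$ | $\Theta(1)$ | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n^3)$ |

*Table 1: Minimum list lengths for $k$ categories with fixed capacities and sufficiently many agents $n$. Lists and rankings are fixed before eligibility is reported.*

Our contributions, collected in Table 1, are as follows.

- **First,** we introduce *word rules*, which replace the precedence order by a sequence of categories with repetitions. We characterize the words that always give maximum cardinality and the words that always serve the same agents as SCU (Theorems 1 and 2, Corollary 2). These words do not depend on the agents, capacities or priorities.
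- **Second,** we prove that the shortest such words are exactly optimal in large populations. No scheme has shorter lists, even if it treats each agent differently and is designed for the given priorities (Theorem 3).
- **Third,** we show that reproducing the category assignment of SCU requires lists of length $\Theta(n^{k-2})$ for fixed categories and capacities (Theorem 4). For $k\ge3$, the cost of deciding who is served is independent of the population, while the cost of deciding through which category is not.

## 2 Related Work

Pathak et al. (2024) introduced reserve systems for healthcare rationing and showed that processing categories one at a time is a special case of DA. Kominers and Sönmez (2016) studied precedence orders over slots. Maximum cardinality was achieved under a common priority by Sönmez and Yenmez (2022), and under heterogeneous priorities by Aziz and Brandl (2021), Banerjee, Eichhorn and Kempe (2023), and Sun (2025). Doğan, Imamura and Yenmez (2026) use a generalization of SCU as each school's choice rule inside DA. There, every school still solves matching problems, whereas our categories only keep the top of a fixed ranking.

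The idea of promoting rejected applicants is due to Király (2011). Kavitha (2014) showed that enough promotions make DA return a maximum matching, and Theorem 1 adapts that argument. The upper bound in Theorem 4 is a version of the salary adjustment process of Crawford and Knoer (1981). What we add is the population-independent representation of SCU and the tight bounds on list length.

The problem of determining $S(k)$ is attributed to Karp. Its first values are $1,3,7,12,19$, and $S(k)\le k^2-2k+4$ (Newey, 1973). Kleitman and Kwiatkowski (1976) proved that $S(k)\ge(1-o(1))k^2$. We use these facts only to evaluate our formulas.

## 3 Preliminaries

There is a set $I$ of $n$ agents and a set $C=\{c_1,\dots,c_k\}$ of categories. Categories are indexed in precedence order, with ties broken in advance as in SCU. Category $c$ has capacity $q_c\ge1$ and a strict priority order $\succ_c$ over $I$. We write $Q=\sum_c q_c$. A subset $C^*\subseteq C$ is *preferential*, and the other categories are *open*. We call these data the *environment*.

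An *eligibility profile* is a set $E\subseteq I\times C$. A *matching* $\mu$ assigns each agent to a category for which she is eligible, or to $\emptyset$, within the capacities. Agent $i$ is *served* if $\mu(i)\ne\emptyset$.

### 3.1 Fundamental Axioms

There are four fundamental axioms. *Eligibility compliance* is part of our definition of a matching. A matching

- *respects priorities* if no unserved agent eligible for $c$ has higher priority at $c$ than an agent assigned to $c$;
- is *non-wasteful* if no unserved agent is eligible for a category with a free unit;
- has *maximum cardinality* if it serves as many agents as possible.

A matching is a *maximum beneficiary assignment* if it assigns as many agents as possible to $C^*$. A rule *respects improvements* if a served agent stays served when her priorities rise or she becomes eligible for more categories. Such a rule gives no incentive to hide eligibility.

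### 3.2 The SCU Rule

Some matching has both maximum cardinality and maximum beneficiary assignment (Sun, 2025, Lemma 1). SCU scans the pairs in $E$ by precedence and, within a category, by priority. It keeps a pair if that pair and those already kept extend to a matching with both maximum properties. We denote the result by $\sigma$.

Equivalently, $\sigma$ is the unique matching that lexicographically maximizes
$$\Phi(\mu)=\big(\text{number served},\ \text{number assigned to }C^*,\ \text{indicators of the pairs of }\mu\text{ in scanning order}\big).$$

**Lemma 1.** *Let $\mu$ be a matching. On the nodes $C\cup\{\emptyset\}$, draw an arc from $\mu(i)$ to $\sigma(i)$ for each agent with $\mu(i)\ne\sigma(i)$. The arcs split into simple cycles and simple paths, called* pieces, *with two properties. Each path ends at a node that has fewer agents under $\mu$ than under $\sigma$. Moving the agents of any one piece along their arcs strictly increases $\Phi$.*

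*Proof.* Flow decomposition gives simple cycles and simple paths, each path running from a node with more agents under $\mu$ than under $\sigma$ to a node with fewer. Undoing one piece in $\sigma$ therefore gives another matching, which has smaller $\Phi$. Since $\Phi$ is a sum over matched pairs, the change caused by a piece does not depend on the other agents. ∎

Suppose a piece leaves the first two coordinates of $\Phi$ unchanged. Then its earliest category either gains an agent without losing one, or replaces an agent by one of higher priority.

### 3.3 Deferred Acceptance with Repeated Applications

**Definition 1 (Scheme).** A *scheme* gives each agent $i$ a finite list of applications $(i,1),(i,2),\dots$. Each application is addressed to a category, and categories may repeat. Each category has a strict ranking of all applications addressed to it. A scheme may depend on the whole environment, but not on $E$. Its *length* is the length of its longest list.

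Given $E$, we delete the applications to categories for which the applicant is ineligible, keeping the original position numbers. DA then runs as usual. An agent who is not held sends her next application, and each category $c$ holds the $q_c$ best applications it has received and rejects the others.

An *allocation* is a set of undeleted applications with at most one per agent and at most $q_c$ per category. The *position* of an agent is that of her application, or $\infty$ if she has none.

**Definition 2 (Stability).** An allocation is *stable* if, whenever an undeleted application to $c$ comes before its agent's position, $c$ holds $q_c$ applications that all rank above it.

Applications are contracts in the usual sense. After splitting each category into unit seats, the following facts are standard.

**Proposition 1 (Fleiner, 2003; Hatfield and Milgrom, 2005).**

- *(a) The outcome of DA is stable, and it gives each agent the earliest position she has in any stable allocation.*
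- *(b) All stable allocations serve the same agents.*
- *(c) DA is strategy-proof. No agent can obtain an earlier application of her list by submitting a different list.*

## 4 A Word Rule That Satisfies the Fundamental Axioms

A *word* $W$ is a finite sequence of categories. It defines the following scheme.

> **Algorithm 1: Word Rule**
>
> 1. Give every agent the list $W$.
> 2. Let category $c$ rank $(i,x)$ above $(i',x')$ if $x>x'$, or if $x=x'$ and $i\succ_c i'$.
> 3. Run DA and return the resulting matching.

Thus a category first compares how often the applicants have applied to it, and then their priorities. The algorithm makes at most $n|W|$ proposals.

**Example 1.** Let $c_1$ and $c_2$ have one unit each. Agent $i_1$ is eligible for both and has top priority at both, while $i_2$ is eligible only for $c_1$. The word $c_1c_2$ serves only $i_1$. The word $c_2c_1c_2$ assigns $i_1$ to $c_2$ and $i_2$ to $c_1$.

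Now add $i_3$, eligible only for $c_2$. Under $c_2c_1c_2$ she loses to $i_1$ at position 1, applies again at position 3, and displaces $i_1$. Then $i_1$ displaces $i_2$ from $c_1$. The served agents are $i_1$ and $i_3$, as under SCU.

**Definition 3 (Complete Word).** A word is *complete for* $A\subseteq C$ if every ordering of $A$ is a subsequence of it. It is *complete* if it is complete for $C$. The minimum length of a word complete for $j$ categories is $S(j)$, with $S(0)=0$.

Let $d_1,\dots,d_m$ be distinct categories. Their *trace* is the sequence $x_1>\dots>x_m$ in which $x_h$ is the last position before $x_{h-1}$ that carries $d_h$. Unless stated otherwise, $x_0=\infty$. The trace is the rightmost embedding of $d_m\cdots d_1$ before $x_0$, so it exists whenever some embedding does.

**Lemma 2.** *Let $\mu$ be the outcome of a word rule, and let $d_1,\dots,d_m$ have trace $x_1,\dots,x_m$. Let $i_0,\dots,i_{m-1}$ be agents such that $i_0$ has position at least $x_0$, each $i_{h-1}$ is eligible for $d_h$, and $\mu(i_h)=d_h$ for $1\le h<m$. Then each $d_h$ is full, and all applications it holds rank above $(i_{h-1},x_h)$.*

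*Proof.* If $i_{h-1}$ has position at least $x_{h-1}>x_h$, stability gives the claim for $d_h$. All agents held by $d_h$ then have position at least $x_h$, and the induction continues with $i_h$. ∎

**Theorem 1.** *The rule of a complete word satisfies the four fundamental axioms and respects improvements. If the word begins with a word over $C^*$ that is complete for $C^*$, the outcome is also a maximum beneficiary assignment.*

*Proof.* **Maximum cardinality and non-wastefulness:** If the outcome is not maximum, it has an augmenting path that starts at an unserved agent, visits distinct categories, and ends at a category that is not full. This contradicts Lemma 2. Maximum cardinality implies non-wastefulness.

**Respect for priorities:** An unserved agent eligible for $c$ was rejected at the last occurrence of $c$. Every agent held by $c$ is therefore at that position and has higher priority.

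**Respect for improvements:** Suppose $i$ is unserved after an improvement. The same allocation is stable before the improvement, since her applications then rank weakly lower or are deleted. By Proposition 1(b), she was unserved before.

**Maximum beneficiary assignment:** Let $P$ be the prefix. An augmenting path for the part of the matching within $C^*$ starts at an agent who is unserved or in an open category. Her position is at least $x_0=|P|+1$, so Lemma 2 again gives a contradiction. ∎

## 5 Sequential Words

In a word rule, the last application to a category is decided by priority alone. To imitate SCU, these last applications must come in precedence order, with enough other applications between them.

**Definition 4 (Sequential Word).** Let $\tau_j$ be the last position of $c_j$, and let $\tau_0=0$. A word containing every category is *sequential* if $\tau_1<\dots<\tau_k$ and, for every $j$, the part strictly between $\tau_{j-1}$ and $\tau_j$ is complete for $\{c_{j+1},\dots,c_k\}$.

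A shortest sequential word is $U_1c_1U_2c_2\cdots U_kc_k$, where $U_j$ is a shortest word complete for $\{c_{j+1},\dots,c_k\}$. Its length is
$$L(k)=k+S(1)+\dots+S(k-1).$$
For three categories, one such word is $c_2c_3c_2\,c_1\,c_3\,c_2\,c_3$.

**Lemma 3.** *A word is sequential if and only if it is complete and has the following property.*

*(P) If $d_1,\dots,d_m$ are distinct and $d_m$ is the earliest of them in precedence, then their trace ends at the last occurrence of $d_m$.*

*Proof.* Let the word be sequential, and let $d_1,\dots,d_m$ be distinct. We show by induction on $h$ that, if $c_j$ is the earliest of $d_1,\dots,d_h$, then $x_h$ exists, $x_h>\tau_{j-1}$, and $x_h=\tau_j$ when $d_h=c_j$.

If $d_h=c_j$, all previous categories are later than $c_j$. Then $x_{h-1}>\tau_j$, so $x_h=\tau_j$. Otherwise $d_g=c_j$ for some $g<h$, and $x_g=\tau_j$. The categories $d_{g+1},\dots,d_h$ are distinct and later than $c_j$, so their reverse embeds strictly between $\tau_{j-1}$ and $\tau_j$. Hence $x_h$ exists and exceeds $\tau_{j-1}$. This proves completeness and (P).

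Conversely, take the sequence consisting of $c_j$, then any ordering of $c_{j+1},\dots,c_k$, and then $c_{j-1}$ if $j>1$. Its trace starts at $\tau_j$ and, if $j>1$, ends at $\tau_{j-1}$. So $\tau_{j-1}<\tau_j$, and the reversed ordering lies strictly between these positions. ∎

**Theorem 2.** *In every environment and for every eligibility profile, the rule of a sequential word serves exactly the agents that SCU serves.*

*Proof.* Let $\mu$ be the outcome. It has maximum cardinality by Lemma 3 and Theorem 1, so it suffices to show that $\mu$ serves every agent whom $\sigma$ serves.

Suppose $i_0$ is served only by $\sigma$, and consider the piece of Lemma 1 that contains her arc. A path cannot end at $\emptyset$, since both matchings serve equally many agents. If her piece were a path, its part from $\emptyset$ onward would therefore augment $\mu$. So the piece is a cycle
$$\emptyset\to d_1\to\dots\to d_m\to\emptyset$$
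whose arcs belong to agents $i_0,\dots,i_m$, with $\sigma(i_{h-1})=d_h=\mu(i_h)$.

Let $d_h$ be the earliest category on the cycle. By Lemma 1, $i_{h-1}\succ_{d_h}i_h$. By (P), the trace of $d_1,\dots,d_h$ ends at the last occurrence $x_h$ of $d_h$. By Lemma 2, the application of $i_h$ ranks above $(i_{h-1},x_h)$. At the last occurrence this requires $i_h\succ_{d_h}i_{h-1}$, a contradiction. ∎

Adding a prefix keeps a word sequential. One word can therefore give both the conclusion of Theorem 2 and a maximum beneficiary assignment.

### 5.1 Several Institutions

**Corollary 1.** *Suppose each of several institutions has its own reserve system and a sequential word, and each agent strictly ranks the institutions she finds acceptable. Give each agent the concatenation of their words in her order, let each category rank applications as in its own word rule, and run DA once. Then each institution serves exactly the agents that SCU selects from those who like it at least as much as their outcome. No agent gains by misreporting her ranking or hiding eligibility.*

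*Proof.* Fix an institution. An agent who prefers it to her outcome was rejected along its entire word. The outcome restricted to that institution, these agents and the agents it serves is thus stable for its word rule. Theorem 2 and Proposition 1(b) give the first claim. A misreport changes only the agent's own list, so Proposition 1(c) gives the second. ∎

### 5.2 Comparison with a Baseline Order

Not every maximum-cardinality rule admits lists of bounded length. Under a common priority, the rule of Sönmez and Yenmez (2022) fills the reserves with the highest-ranked agents compatible with maximum cardinality.

**Proposition 2.** *With two unit-capacity categories and a common priority, any scheme that serves the same agents as this rule for every $E$ has length at least $n-1$.*

*Proof.* Name the agents $z\succ u_1\succ\dots\succ u_{n-1}$. Let $d_h=c_1$ for odd $h$ and $d_h=c_2$ for even $h$. Let $x_h$ be the first position at which $z$ has an application to $d_h$ that ranks above all applications of $u_h$ to $d_h$. It exists because $z$ must win when only these two compete for $d_h$.

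Make $z$ eligible for both categories, $u_h$ for $d_h$, and $u_{h+1}$ for $d_{h+1}$. The rule leaves $u_{h+1}$ unserved. So $z$ holds $d_{h+1}$, at a position at least $x_{h+1}$. Since $u_h$ holds $d_h$, that position is before $x_h$. Hence $x_{n-1}<\dots<x_1$. ∎

## 6 Optimality of Word Rules

A general scheme may give each agent a different list and may rank applications arbitrarily. In a large population, this freedom does not save a single application.

**Theorem 3.** *For every $k$ and every capacity vector there is an $n_0$ such that the following holds in every environment with these capacities and at least $n_0$ agents.*

1. *The shortest scheme under which DA has maximum cardinality for every $E$ has length $S(k)$.*
2. *The shortest scheme under which DA serves the same agents as SCU for every $E$ has length $L(k)$.*

*Proof.* The upper bounds are Theorems 1 and 2. For the lower bounds, it suffices to consider a scheme of length at most $L(k)$.

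**Step 1: A common word.** Suppose an application ranks below an earlier application of the same agent to the same category. It is sent only after the earlier one was rejected, and is then rejected at once. Deleting such applications changes no outcome. We may thus assume that each agent's successive applications to a category rise in rank.

There are at most $(k+1)^{L(k)}$ possible sequences of categories in a list. By taking $n_0$ large, we obtain a set $H$ of agents, as large as we need, who all have the same sequence $V$.

For each category $c$ occurring in $V$, in turn, remove from $H$ the $q_c-1$ agents whose last applications to $c$ rank highest. Call them the *fillers* of $c$. Each filler has an application to $c$ that ranks above all those of the agents left in $H$.

**Step 2: Stable chains.** Take distinct categories $d_1,\dots,d_m$, distinct agents $i_0,\dots,i_m\in H$, and positions $y_h$ carrying $d_h$. Put $y_0=\infty$. Suppose that, for $1\le h\le m$,
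$$\text{every application of }i_{h-1}\text{ to }d_h\text{ before }y_{h-1}\text{ ranks below }(i_h,y_h).\tag{$*$}$$

Let the agents eligible for $d_h$ be $i_{h-1}$, $i_h$ and the fillers of $d_h$, and let there be no other eligible pairs. Let $d_h$ hold $(i_h,y_h)$ and, from each of its fillers, her first application ranking above $(i_h,y_h)$. This allocation is stable, by $(*)$ and because successive applications rise in rank. By Proposition 1(b), DA leaves $i_0$ unserved. We draw two conclusions.

- **(A)** *If $V$ has no occurrence of some further category $d$ before $y_m$, the scheme violates maximum cardinality.* Make $i_m$ eligible for $d$ as well. The allocation stays stable, but now all agents with an eligible category can be served.
- **(B)** *If $d_m$ is the earliest of $d_1,\dots,d_m$ and $i_{m-1}\succ_{d_m}i_m$, the scheme does not serve the same agents as SCU.* The matching above is the only maximum matching that leaves $i_0$ unserved. Replacing $i_h$ by $i_{h-1}$ in every $d_h$ increases $\Phi$, so SCU serves $i_0$.

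Given a trace $x_1,x_2,\dots$, we pick agents *greedily*: $i_{h-1}$ is the unpicked agent of $H$ whose application in position $x_h$ ranks lowest. However $i_h$ is then picked, $(i_h,x_h)$ ranks above $(i_{h-1},x_h)$.

**Step 3: Maximum cardinality.** Suppose $V$ is not complete. Then some $d_1,\dots,d_m$, with $m\ge0$, has a trace that cannot be continued by a further category $d$. Pick agents greedily and set $y_h=x_h$. The best application of $i_{h-1}$ to $d_h$ before $x_{h-1}$ is $(i_{h-1},x_h)$, so $(*)$ holds and (A) applies. Maximum cardinality thus forces $V$ to be complete, which proves part 1.

**Step 4: The agents served by SCU.** Suppose the scheme always serves the same agents as SCU. By Step 3, every category occurs in $V$.

Let $i,i'\in H$ with $i\succ_c i'$. Some application of $i$ to $c$ ranks above all applications of $i'$ to $c$. Otherwise (B) would apply with $m=1$, $i_0=i$, $i_1=i'$, and $y_1$ the last occurrence of $c$. Let $\theta_c(\{i,i'\})$ be the first position of such an application.

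Color each pair of agents by the vector of these $k$ positions. There are at most $L(k)^k$ colors. By Ramsey's theorem, we may shrink $H$ to $k+1$ agents on whom each $\theta_c$ is constant. Obtain $V'$ from $V$ by deleting, for each $c$, the occurrences of $c$ after $\theta_c$, and keep the position numbers. We claim that $V'$ is sequential.

If it is not, Lemma 3 gives distinct $d_1,\dots,d_m$ whose trace in $V'$ exists up to $x_{m-1}$, and for which one of the following holds:

- (i) $x_m$ does not exist;
- (ii) $d_m$ is the earliest of these categories and $x_m\ne\theta_{d_m}$.

In both cases $x_{m-1}<\theta_{d_m}$. Pick $i_0,\dots,i_{m-2}$ greedily. Pick two more agents and name them so that $i_{m-1}\succ_{d_m}i_m$. Set $y_h=x_h$ for $h<m$.

We check $(*)$ for $h<m$. If $x_h<\theta_{d_h}$, then also $x_{h-1}<\theta_{d_h}$. No deleted occurrence of $d_h$ then lies before $x_{h-1}$, and the argument of Step 3 applies. If $x_h=\theta_{d_h}$, then $(i_{h-1},\theta_{d_h})$ ranks below an application of $i_h$, which forces $i_h\succ_{d_h}i_{h-1}$. So $(i_h,\theta_{d_h})$ ranks above every application of $i_{h-1}$ to $d_h$.

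In case (i), $V$ itself has no occurrence of $d_m$ before $x_{m-1}$, so (A) applies to $d_1,\dots,d_{m-1}$. In case (ii), let $y_m$ be the last occurrence of $d_m$ in $V$. By the minimality of $\theta_{d_m}$, every application of $i_{m-1}$ to $d_m$ before $x_{m-1}$ ranks below $(i_m,y_m)$, so (B) applies.

Both cases contradict our assumption. Thus $V'$ is sequential, and $|V|\ge L(k)$. ∎

For a word rule, $V$ is the word itself and $\theta_c$ is the last occurrence of $c$, so $V'=V$. The proof therefore also gives the converses of Theorems 1 and 2.

**Corollary 2.** *A word rule always has maximum cardinality if and only if its word is complete. It always serves the same agents as SCU if and only if its word is sequential.*

## 7 Reproducing the Category Assignment

A sequential word may serve an agent through a different category than SCU does. We now determine the cost of removing this difference.

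**Theorem 4.** *Let $k\ge2$ and $n\ge Q+2k$. In every environment, the minimum length $\Lambda$ of a scheme under which DA returns the SCU matching for every $E$ satisfies*
$$\left\lfloor\frac{n-Q}{2k}\right\rfloor^{k-2}\le\Lambda\le 5k(k+2)(n+1)^{k-2}.$$

### 7.1 Proof of the Lower Bound

The case $k=2$ is trivial, so let $k\ge3$ and $N=\lfloor(n-Q)/(2k)\rfloor$. Fix a scheme that always returns the SCU matching.

For each category $c$ in turn, set aside as its *fillers* the $q_c-1$ remaining agents of highest priority at $c$. Among the rest, let $u_0$ have the lowest priority at $c_1$. Choose another agent $z$ and disjoint sets $P_1,\dots,P_{k-2}$ of $2N-1$ further agents each.

We use two kinds of *routes*, where always $u_j\in P_j$:
$$\text{long: }\ u_0,c_1,u_1,c_2,\dots,u_{k-2},c_{k-1},z;\qquad\text{short: }\ u_0,c_1,u_1,\dots,c_j,u_j,c_k,z\quad(1\le j\le k-2).$$
In the profile $E(\pi)$ of a route $\pi$, the agents eligible for a category on the route are its two neighbors and its fillers. There are no other eligible pairs.

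For $E(\pi)$, SCU fills every unit on the route and gives $c_1$ its best agents. So $u_0$ is unserved, and every other agent of the route gets the category before her. Let $x(\pi)$ be the position that DA gives to $z$.

**Lemma 4.** *Let one of $\pi,\pi'$ be a long route and the other a short route with parameter $j$. Suppose they share $u_0,\dots,u_{j-1}$, and their next agents are $u_j$ and $u'_j$ respectively. If $u'_j\succ_{c_j}u_j$, then $x(\pi')<x(\pi)$.*

*Proof.* After $c_j$, the two routes have only $z$ in common. Let $E=E(\pi)\cup E(\pi')$, and let $y$ be the position that DA gives to $z$ for $E$. We show that $x(\pi')\le y\le x(\pi)$. This suffices, because $x(\pi)$ and $x(\pi')$ carry different categories.

**First inequality.** For $E$, SCU again fills every unit on the routes and leaves $u_0$ unserved. Exactly two matchings do so, depending on the route through which $z$ is served. They first differ at $c_j$, so SCU uses $\pi'$. The DA outcome for $E$ thus fills the categories of $\pi'$ with the agents and fillers of $\pi'$. Its restriction to $E(\pi')$ is stable, and Proposition 1(a) gives $x(\pi')\le y$.

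**Second inequality.** Let $\nu$ be the DA outcome for $E(\pi)$. Let $\lambda$ be the DA outcome for $E$ with both pairs of $z$ removed. By maximum cardinality, $\lambda$ serves all fillers on the routes and assigns every route agent other than $z$ to the category after her. We write $\lambda(u)$ and $\nu(u)$ for the applications held from $u$.

We claim that, for $1\le h\le j$, every application held by $c_h$ in $\nu$ ranks above $\lambda(u_{h-1})$. For $h=1$ this holds because $u_0$ is unserved in $\nu$. Suppose it holds for some $h<j$. Then $\nu(u_h)$ ranks above an application that $c_h$ holds in $\lambda$. By the stability of $\lambda$, the application $\lambda(u_h)$ comes before $\nu(u_h)$ in the list of $u_h$. The stability of $\nu$ now gives the claim for $h+1$.

Let $E^-$ be $E$ without the pair joining $z$ to the last category of $\pi'$. Use $\nu$ on the categories of $\pi$ and $\lambda$ on the other categories of $\pi'$. The only pair in $E^-$ that joins these two parts is $(u'_j,c_j)$. An application of $u'_j$ to $c_j$ before $\lambda(u'_j)$ ranks below $\lambda(u_{j-1})$. By the claim, it also ranks below everything that $c_j$ holds in $\nu$. The combined allocation is therefore stable for $E^-$.

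By Proposition 1(a), DA for $E^-$ gives $z$ a position at most $x(\pi)$. Passing from $E$ to $E^-$ only shortens the list of $z$, so Proposition 1(c) gives $y\le x(\pi)$. ∎

Order each $P_j$ by $\succ_{c_j}$, and consider the $N^{k-2}$ long routes that use only agents in odd places. Take two of them, and suppose they first differ in $P_j$. Some agent of $P_j$ lies strictly between their two agents in priority. Form the short route that follows their common part and then uses this agent. By Lemma 4, its value of $x$ lies strictly between theirs. These long routes thus give $N^{k-2}$ distinct positions in the list of $z$. ∎

### 7.2 Proof of the Upper Bound

Put $K=k+2$ and $R=K(n+1)^{k-2}$, and write $a=c_{k-1}$ and $b=c_k$. Let $\rho_j(i)\in\{1,\dots,n\}$ be the place of $i$ in $\succ_{c_j}$, counted from the bottom. Define $v(i,c_j)$ as the sum of two terms:

- a *priority term*, equal to $K(n+1)^{k-2-j}\rho_j(i)$ if $j\le k-2$ and to $0$ otherwise;
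- a *bonus*, equal to $2R$ if $c_j\in C^*$ and to $0$ otherwise.

**The scheme.** Agent $i$ applies to $c$ once in each integer round $\ell$ with $-v(i,c)\le\ell\le2R$. Her list is ordered by round and, within a round, by precedence. Since $v<3R$, its length is at most $5kR$.

A category ranks applications by the *bid* $\ell+v(i,c)$ and breaks ties by its priority. There is one exception: in rounds before $2R$, category $b$ breaks ties by the reverse of $\succ_a$.

**Prices.** Let $\mu$ be the DA outcome, and let $\ell(i)$ be the round in which $i$ is held. Let $p(c)$ be the lowest bid held by $c$ if $c$ is full, and $0$ otherwise. Put $v(i,\emptyset)=0$ and $p(\emptyset)=2R+1$, and put $\ell(i)=2R+1$ for unserved agents. All prices are nonnegative, and $p(\mu(i))\le\ell(i)+v(i,\mu(i))$.

Let $e$ be $\emptyset$ or a category for which $i$ is eligible. Then $p(e)\ge\ell(i)-1+v(i,e)$. For $e=\emptyset$ this is immediate. For a category, the right side is either negative or a rejected bid. Hence
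$$v(i,e)-v(i,\mu(i))\le p(e)-p(\mu(i))+1.$$

Suppose $\mu\ne\sigma$, and take a piece from Lemma 1. Call the sum of the left sides over its arcs, or over a subpath, the *gain*. There are at most $k+1$ arcs, so
$$\text{gain}\le p(\text{end})-p(\text{start})+k+1.\tag{1}$$
Each category is visited at most once, so the priority terms contribute less than $R$ in absolute value. The bonuses cancel except at the two ends of a path.

**Reduction to the last two categories.** A subpath from $\emptyset$ to a category that is not full would have gain above $-R$, while (1) bounds it by $k-2R<-R$. So no such subpath exists. A path piece cannot end at $\emptyset$ either, since it would lower $\Phi$. The piece is therefore a cycle, or a path that avoids $\emptyset$ and ends at a category that is not full. In both cases it preserves cardinality and has gain at most $k+1$.

A path from an open category to a preferential one has gain above $R$, and a path in the opposite direction lowers $\Phi$. So the bonuses cancel, and the piece improves its earliest category $c_j$. If $j\le k-2$, the gain is at least
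$$K\Big((n+1)^{k-2-j}-\sum_{h=j+1}^{k-2}n(n+1)^{k-2-h}\Big)=K>k+1,$$
which is impossible. Thus the piece contains no categories other than $a$ and $b$.

**Case 1: A cycle through $\emptyset$.** The agent entering the earliest category was rejected by it in round $2R$. This is clear if she is unserved. Otherwise the cycle is $\emptyset\to b\to a\to\emptyset$. Then $b$ rejected an unserved agent, so the agents it holds are in round $2R$, where $a$ comes before $b$. Ties in round $2R$ follow priority, so the earliest category is not improved, a contradiction.

**Case 2: A path.** It must move an agent $i$ from $b$ to $a$, where $a$ is not full and has the same bonus as $b$. But then $a$ rejected $i$ in round $\ell(i)$, a contradiction.

**Case 3: A swap between $a$ and $b$.** Here $\mu(i)=b$, $\mu(i')=a$ and $i\succ_a i'$. Recall that $v(\cdot,a)$ and $v(\cdot,b)$ are constant. Either $a$ rejected $i$ in round $\ell(i)$, or applications to $a$ begin after that round. In both cases $\ell(i)<\ell(i')\le2R$. So $b$ rejected $i'$ in round $\ell(i)$, although it ranks $i'$ above $i$ in that round. This contradicts stability.

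Hence $\mu=\sigma$, and Theorem 4 is proved. ∎

## 8 Conclusion

The agents selected by SCU can be found by ordinary deferred acceptance, provided that categories may repeat in the application list. Three applications suffice for two categories and seven for three, whatever the population. Among schemes fixed before eligibility is reported, the shortest sequential words are exactly optimal in large populations. Reproducing the categories assigned by SCU requires lists of length $\Theta(n^{k-2})$.

Two questions remain open. Our threshold $n_0$ comes from Ramsey's theorem and is probably far larger than necessary. We also do not know whether the lengths in Theorem 3 can be reduced when an agent's list, and the ranks of her applications, may depend on her own eligibility set in ways other than deletion.

## References

H. Aziz and F. Brandl. Efficient, fair, and incentive-compatible healthcare rationing. *ACM EC*, 2021. arXiv:2102.04384.

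S. Banerjee, M. Eichhorn and D. Kempe. Allocating with priorities and quotas: Algorithms, complexity, and dynamics. *ACM EC*, 2023. arXiv:2204.13019.

V. P. Crawford and E. M. Knoer. Job matching with heterogeneous firms and workers. *Econometrica* 49, 1981.

B. Doğan, K. Imamura and M. B. Yenmez. Overlapping reserves without a common priority: Theory and an application to school choice in Chile. arXiv:2610.28471, 2026.

T. Fleiner. A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research* 28, 2003.

J. W. Hatfield and P. R. Milgrom. Matching with contracts. *American Economic Review* 95, 2005.

T. Kavitha. A size-popularity tradeoff in the stable marriage problem. *SIAM Journal on Computing* 43, 2014.

Z. Király. Better and simpler approximation algorithms for the stable marriage problem. *Algorithmica* 60, 2011.

D. J. Kleitman and D. J. Kwiatkowski. A lower bound on the length of a sequence containing all permutations as subsequences. *Journal of Combinatorial Theory, Series A* 21, 1976.

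S. D. Kominers and T. Sönmez. Matching with slot-specific priorities: Theory. *Theoretical Economics* 11, 2016.

M. Newey. Notes on a problem involving permutations as subsequences. Technical report, Stanford University, 1973.

P. A. Pathak, T. Sönmez, M. U. Ünver and M. B. Yenmez. Fair allocation of vaccines, ventilators and antiviral treatments: Leaving no ethical value behind in healthcare rationing. *Management Science* 70, 2024.

T. Sönmez and M. B. Yenmez. Affirmative action in India via vertical, horizontal, and overlapping reservations. *Econometrica* 90, 2022.

Z. Sun. A fair and optimal approach to sequential healthcare rationing. arXiv preprint, February 2025.
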